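# The worst-case stochastic error of block SGD for linear ill-posed problems: a sharp asymptotic law in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic gradient descent on a fixed partition of a linear ill-posed problem into $l$ blocks, with normalized step sizes $c_0k^{-\alpha}$, $0<c_0\le1$. We measure the distance between a single run and its mean in operator norm, in the worst case over all operators on all Hilbert spaces. For constant steps this distance almost surely decays polynomially, with an exponent asymptotic to $\log(2/c_0)/\log l$ as $l\to\infty$. For $0<\alpha<1$ the exponent, measured in the sum of the step sizes, is $1/2$ for every $l\ge2$. In both cases almost every index sequence defines a deterministic regularization method that is order optimal, under a priori stopping, for all problems with source exponent $0<p\le1/2$. For $0<\alpha<1$ the same holds when the run is stopped by its own discrepancy principle, with any $\tau>1$.

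**Keywords:** block stochastic gradient descent; ill-posed problems; worst-case error; discrepancy principle; random products of projections

## 1. Introduction

A regularization method is classically judged by its largest error over a source set and over all noise of a given level [1]. For a stochastic method one usually fixes the solution and the noise first, and then averages over the random choices. This does not show that the reconstruction map produced by one run is good for all data. The present paper studies that map.

Let $l\ge2$ and consider
$$A_jx=y_j,\qquad j=1,\dots,l,\tag{1.1}$$
where $A_j:\mathcal X\to\mathcal Y_j$ are linear operators between real Hilbert spaces of any dimension, with $\|A_j\|\le1$. We call $(A_1,\dots,A_l)$ a *system*. Put $\mathcal Y=\bigoplus_j\mathcal Y_j$ and $Ax=(A_jx)_j$, and let $Q_j$ be the orthogonal projection onto $\mathcal Y_j$. Given data with $\|y^\delta-y\|\le\delta$, block stochastic gradient descent (Block SGD) is the iteration
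$$x_k^\delta=x_{k-1}^\delta-\eta_kA^*Q_{i_k}(Ax_{k-1}^\delta-y^\delta),\qquad x_0^\delta=x_0,\tag{1.2}$$
where the $i_k$ are independent and uniform on $\{1,\dots,l\}$. Its mean $\bar x_k^\delta$ is the Landweber iterate, obtained by replacing $Q_{i_k}$ with $I/l$. The difference $x_k^\delta-\bar x_k^\delta$ is the *stochastic error*.

Wang, Chen, Cheng and Jiang [2] investigated how the block structure affects this error. In their mean-square bounds, the number and size of the blocks enter the constants. They also treated the discrepancy principle, obtaining convergence in probability for a second, independent run. Almost sure convergence was left open [2, Remark 4.8].

**Remark 1.1.** In [2] the step on block $j$ is divided by its size $r_j$. Multiplying the $j$th equation by a constant times $r_j^{-1/2}$ reduces that iteration to (1.2). Remark 4.3 gives the effect on the discrepancy principle.

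The regularizing property of SGD was established in [3], and rates were developed in [4–6]. Order-optimal a priori rates for $p\le1/2$ are known in expectation and almost surely; see the account in [7]. The study of the discrepancy principle began with [8]. Jahn, Pillaud-Vivien and Schertzer [9] proved optimal mean-square rates for the stopped constant-step iteration, under eigenvalue decay and incoherence conditions. Jin [7] proved optimal rates in expectation for a loping variant with blockwise noise levels. As far as we know, all these results fix the problem before the indices are drawn.

Operator-norm estimates for random products are available with dimension-dependent constants [10], or under angle conditions that force exponential convergence [11]. Neither setting covers general ill-posed problems.

Our main result is that, in the worst case and with a constant step $c_0$, the block number changes the *exponent* of the stochastic error. For large $l$ the error behaves like
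$$k^{-(1+o(1))\log(2/c_0)/\log l}.$$
We prove matching upper and lower bounds. Informally, each order of the expansion in the sampling noise loses a factor $c_0/2$ in energy. The term of order $n$ can distinguish $l^n$ patterns of indices, and a run of length $k$ averages over these patterns only while $l^n\lesssim k$.

Any polynomial decay of the step size with $0<\alpha<1$ removes this effect. For such steps we also answer the question of [2], with optimal rates for $p\le1/2$ and with one null set for all problems.

Section 2 states the results and Section 3 collects the tools. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Main results

Write $B=A^*A/l$ and $K=AA^*/l$. Both operators lie between $0$ and $I$. A *problem* consists of a system, an initial guess $x_0$, exact data $y\in\mathcal R(A)$, a noise level $\delta$ and noisy data $y^\delta$. Let $x^\dagger$ be the solution closest to $x_0$.

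**Assumption 2.1** (Step sizes). We have $\eta_k=c_0k^{-\alpha}$ with $0<c_0\le1$ and $0\le\alpha<1$. We put $t_k=\eta_1+\dots+\eta_k\asymp k^{1-\alpha}$.

**Assumption 2.2** (Source condition). We have $x^\dagger-x_0=B^pu$ with $\|u\|\le\varrho$.

Assumption 2.1 is in force throughout. Define
$$\Pi_k=(I-\eta_kA_{i_k}^*A_{i_k})\cdots(I-\eta_1A_{i_1}^*A_{i_1}),\qquad D_k=\sup_{\text{systems}}\|\Pi_k-\mathbb E\Pi_k\|.$$
Thus $D_k$ is the largest stochastic error for exact data and a unit initial error. It is a function of $i_1,\dots,i_k$ alone. Let
$$\gamma_*=\sup\{\gamma:\ D_k=O(t_k^{-\gamma})\text{ almost surely}\}.$$

**Theorem 2.3.**

(i) *If $0<\alpha<1$, then $\gamma_*=1/2$ for every $l\ge2$.*

(ii) *If $\alpha=0$, then $\gamma_*>0$ for every $l\ge2$. Moreover, for each $\epsilon>0$ and each $l\ge l_0(c_0,\epsilon)$, almost surely for all large $k$,*
$$k^{-(1+\epsilon)\log(2/c_0)/\log l}\le D_k\le k^{-(1-\epsilon)\log(2/c_0)/\log l}.\tag{2.1}$$
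*The lower bound holds for one deterministic system on a separable space, in which every $A_j^*A_j$ is an orthogonal projection.*

The case $c_0=1$ gives a statement about the method of random projections.

**Corollary 2.4.** *For $\epsilon>0$ and $l\ge l_0(\epsilon)$, almost surely for all large $k$,*
$$k^{-(1+\epsilon)/\log_2l}\le\sup\Big\|P_{i_k}\cdots P_{i_1}-\Big(\frac{P_1+\dots+P_l}{l}\Big)^k\Big\|\le k^{-(1-\epsilon)/\log_2l},$$
*where the supremum is over all $l$-tuples of orthogonal projections on a Hilbert space.*

We say that an estimate holds *uniformly along almost every path* if, for almost every index sequence, it holds for all problems with one finite constant $C$. This constant may depend on the sequence and on $l,c_0,\alpha,p,\gamma,\tau$. The operator, the solution and the noise may therefore be chosen with full knowledge of the indices.

Put $\gamma_0=1/2$ if $\alpha>0$. If $\alpha=0$, let $\gamma_0>0$ be the number in (4.1), which satisfies $\gamma_0\log l\to\log(2/c_0)$ as $l\to\infty$.

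**Theorem 2.5.** *Let Assumption 2.2 hold. Uniformly along almost every path, for all $k\ge1$,*
$$\|x_k^\delta-\bar x_k^\delta\|\le Ct_k^{-\gamma}\big(\varrho t_k^{-p}+\delta t_k^{1/2}\big)\qquad\text{if }0<\gamma<\gamma_0,\ 0\le p<\tfrac12-\gamma,\tag{2.2}$$
$$\|x_k^\delta-x^\dagger\|\le C\varrho t_k^{-p}+\delta t_k^{1/2}\qquad\text{if }0\le p\le\tfrac12.\tag{2.3}$$

The choice $t_k\asymp(\varrho/\delta)^{2/(2p+1)}$ in (2.3) gives the optimal order. For decaying steps the same order is attained by the discrepancy principle
$$k(\delta)=\min\{k\ge0:\ \|Ax_k^\delta-y^\delta\|\le\tau\delta\}.$$

**Theorem 2.6.** *Let $0<\alpha<1$ and $\tau>1$. Uniformly along almost every path, $k(\delta)$ is finite for $\delta>0$, and the iterate of the same run satisfies*
$$\|x_{k(\delta)}^\delta-x^\dagger\|\le C\inf_{w\in\mathcal Y}\Big(\|x^\dagger-x_0-A^*w\|+\sqrt{\delta\|w\|}\Big).\tag{2.4}$$
*In particular, the error tends to zero as $\delta\to0$, uniformly in the noise and without a source condition. Under Assumption 2.2 with $0<p\le1/2$, it is at most $C\varrho^{1/(2p+1)}\delta^{2p/(2p+1)}$.*

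**Remark 2.7.** The partition must be fixed. Suppose instead that each coordinate enters each batch independently with probability $1/l$, which leaves the mean unchanged. Let $A$ be diagonal, with the entry $1/\log(n+2)$ repeated $4^n$ times for $n\ge1$. All coordinates of level $k$ are sampled in the first $k$ steps with probability at most $(1-2^{-k})^{4^k}\le e^{-2^k}$. Hence, almost surely, $\|\Pi_kB^p\|\ge l^{-p}(\log(k+2))^{-2p}$ for large $k$. So (2.3) fails for every $p>0$.

We do not determine $\gamma_*$ exactly for $\alpha=0$ and fixed $l$, and we do not track the dependence of $C$ on $l$.

## 3. Technical results

Below, $c$ denotes an absolute constant, and $c_*$ a deterministic constant depending on $l,c_0,\alpha$ and a moment order $q$. No constant depends on the problem.

### 3.1. Pathwise inequalities

Let $e_k=x_k^\delta-x^\dagger$ and $\rho_k=Ax_k^\delta-y^\delta$. Define $\varepsilon_k\in\mathbb R^l$ and $E_k$ by
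$$\varepsilon_{k,j}=\mathbf 1_{i_k=j}-1/l,\qquad E_k=Q_{i_k}-I/l=\sum_j\varepsilon_{k,j}Q_j.$$
Then $\mathbb E\varepsilon_k=0$, $|\varepsilon_k|\le1$ and $\mathbb E\varepsilon_k\varepsilon_k^T\le I/l$.

For a window $(a,b]$ of steps put
$$S_{a,b}=(I-\eta_bAA^*Q_{i_b})\cdots(I-\eta_{a+1}AA^*Q_{i_{a+1}}),\qquad P_{a,b}(z)=\prod_{a<k\le b}(1-\eta_kz),$$
$$M_{a,b}=\sum_{a<k\le b}\eta_kQ_{i_k}S_{a,k-1},\qquad\Delta_{a,b}=M_{a,b}-\mathbb EM_{a,b}.$$
Then $\rho_b=S_{a,b}\rho_a$, $S_{a,b}=I-lKM_{a,b}$ and $x_k^\delta-\bar x_k^\delta=-A^*\Delta_{0,k}\rho_0$. The recursion $\Delta_{a,k}=(I-\eta_kK)\Delta_{a,k-1}+\eta_kE_kS_{a,k-1}$ gives
$$\Delta_{a,b}=\sum_{a<k\le b}\eta_kP_{k,b}(K)E_kS_{a,k-1},\qquad S_{a,b}=P_{a,b}(K)-lK\Delta_{a,b}.\tag{3.1}$$
Hence, for any division of $(a,b]$ into consecutive windows $(j,j']$,
$$\Delta_{a,b}\rho_a=\sum_{(j,j']}P_{j',b}(K)\Delta_{j,j'}\rho_j.\tag{3.2}$$

For vectors in $\mathcal Y$, and for operators with values in $\mathcal Y$, we use the norm
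$$|v|_t=\|A^*v\|+t^{-1/2}\|v\|.$$

A window is *$g$-covered* if its length is at least $g$ and any $g$ consecutive indices in it include all of $1,\dots,l$. Put $g_b=\lceil3l\log(b+1)\rceil$. For large $b$, the window $(0,b]$ fails to be $g_b$-covered with probability at most $lb^{-2}$. Almost surely, it is therefore $g_b$-covered for all large $b$.

**Lemma 3.1.** *Let $u_k=u_{k-1}-\eta_kA^*Q_{i_k}(Au_{k-1}-\xi_k)$ for $a<k\le b$. Then*
$$\|u_b\|^2+\sum_k\eta_k\|A_{i_k}u_{k-1}\|^2\le\|u_a\|^2+\sum_k\eta_k\|\xi_k\|^2.\tag{3.3}$$
*If $(a,b]$ is $g$-covered, then also*
$$\eta_b\sum_{j=a}^b\|Au_j\|^2\le clg^2\Big(\|u_a\|^2+\sum_k\eta_k\|\xi_k\|^2\Big).\tag{3.4}$$

*Proof.* Put $r=Q_{i_k}(Au_{k-1}-\xi_k)$. Since $\eta_k\|A_{i_k}\|^2\le1$,
$$\|u_k\|^2-\|u_{k-1}\|^2\le-2\eta_k\langle r,A_{i_k}u_{k-1}\rangle+\eta_k\|r\|^2=\eta_k\big(\|Q_{i_k}\xi_k\|^2-\|A_{i_k}u_{k-1}\|^2\big).$$
Summation gives (3.3).

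Next let $h_k=\|A_{i_k}u_{k-1}\|+\|\xi_k\|$, so that $\|u_k-u_{k-1}\|\le h_k$. Given $j$, choose $(s,s+g]\subset(a,b]$ with $s\le j\le s+g$. Every index $i$ occurs in this window, so $\|A_iu_j\|\le2\sum_{s<k\le s+g}h_k$. Each $k$ is used for at most $2g$ values of $j$. Thus $\sum_j\|Au_j\|^2\le8lg^2\sum_kh_k^2$, and (3.4) follows from (3.3). □

**Lemma 3.2.** *Let $\eta_k\equiv\eta=c_0$ and let $(0,L]$ be $g$-covered. If $v_0=0$ and $v_k=v_{k-1}-\eta Q_{i_k}AA^*v_{k-1}+\eta f_k$, then*
$$\sum_k\|AA^*v_k\|^2\le c_*g^4\sum_k\|f_k\|^2.$$

*Proof.* Let $s_0=0$ and $s_k=(I-Q_{i_k})s_{k-1}+\eta f_k$. A product of $g$ consecutive factors $I-Q_{i_k}$ vanishes, so $\sum\|s_k\|^2\le g^2\sum\|f_k\|^2$. The sequence $u_k=A^*(v_k-s_k)$ satisfies the recursion of Lemma 3.1 with $u_0=0$ and $\xi_k=(\eta^{-1}-AA^*)s_{k-1}$. Apply (3.4). □

### 3.2. Stochastic analysis

Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, using the operator norm for matrices. We need two inequalities for martingale differences $X_j$ and $q\ge2$. For Hilbert-space-valued differences, Burkholder's inequality [12] implies
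$$\Big\|\sum X_j\Big\|_q^2\le q^2\sum\|X_j\|_q^2.\tag{3.5}$$
For matrices with at most $m$ rows and columns, the Pisier–Xu inequality [13] in the Schatten $q$-norm implies
$$\Big\|\sum X_j\Big\|_q\le c_*m^{1/q}\Big\|\Big(\big\|\sum X_jX_j^*\big\|+\big\|\sum X_j^*X_j\big\|\Big)^{1/2}\Big\|_q.\tag{3.6}$$
If the differences have the form $X_jY_j^*$, then (3.6) and Hölder's inequality give
$$\Big\|\sum X_jY_j^*\Big\|_q\le c_*m^{1/q}\Big\|\max_j(\|X_j\|+\|Y_j\|)\Big\|_{2q}\Big(\Big\|\sum X_jX_j^*\Big\|_q+\Big\|\sum Y_jY_j^*\Big\|_q\Big)^{1/2}.\tag{3.7}$$

Fix a window $(a,b]$ and a number $t\ge\max\{2,t_b-t_a\}$. We expand in the sampling noise, as in [14] and [4]. Put $S_k^{(0)}=P_{a,k}(K)$ and, for $d\ge1$,
$$M_k^{(d)}=\sum_{a<j\le k}\eta_jP_{j,k}(K)E_jS_{j-1}^{(d-1)},\qquad S_k^{(d)}=-lKM_k^{(d)}.$$
By (3.1), $S_{a,k}=\sum_{d\ge0}S_k^{(d)}$ and $\Delta_{a,k}=\sum_{d\ge1}M_k^{(d)}$. Both sums are finite.

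We now separate the randomness from the operators. Let $\mathcal C$ be the boundary of
$$\{|z|\le1/t\}\cup\{|z|\le6/5,\ |\arg z|\le\pi/6\}.$$
For $z\in\mathcal C$ and $\lambda,s\in[0,1]$ we have
$$|z|+\lambda\le c|z-\lambda|,\qquad|1-sz|^2\le e^{3s/t}(1-s|z|/2).$$
Telescoping gives
$$|P_{j,k}(z)|\le c,\qquad\sum_{a<j\le k}\eta_j|z||P_{j,k}(z)|^2\le c.\tag{3.8}$$

For $z_0,z_1,\ldots\in\mathcal C$, define tensors $\Psi_k^{(d)}\in(\mathbb C^l)^{\otimes d}$ by $\Psi_k^{(0)}=P_{a,k}(z_0)$ and
$$\Psi_k^{(d)}=\sqrt{l|z_d|}\sum_{a<j\le k}\eta_jP_{j,k}(z_d)\,\varepsilon_j\otimes\Psi_{j-1}^{(d-1)}.$$
They do not depend on the system. By (3.5) and (3.8), their Euclidean norms satisfy
$$\big\||\Psi_k^{(d)}|\big\|_q\le c\big(cq\sqrt{l\eta_{a+1}}\big)^d.\tag{3.9}$$

On $\mathcal C$ introduce the measures
$$d\nu_0=c|z|^{-1}|dz|,\qquad d\nu=c\min\{\sqrt{l/|z|},|z|^{-1}\}|dz|,$$
and put $\mu_d=\nu_0\otimes\nu^{\otimes d}$. Direct integration gives
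$$\nu_0(\mathcal C)\le c\log t,\qquad\nu(\mathcal C)\le c\log l,\qquad\int|z|^{-1/2}d\nu\le c_*\log t.\tag{3.10}$$

**Lemma 3.3.** *For each system there are deterministic operators $G_0(z),G(z)$ on the complexification of $\mathcal Y$ such that*
$$\|G_0(z)\|,\ \|G(z)Q_i\|,\ \|Q_iG(z)\|\le1,\qquad|G_0(z)|_t\le c_*|z|^{1/2},$$
*and, with sums over $\sigma\in\{1,\dots,l\}^d$,*
$$S_k^{(d)}=\int\sum_\sigma(\Psi_k^{(d)})_\sigma\,G(z_d)Q_{\sigma_d}\cdots G(z_1)Q_{\sigma_1}G_0(z_0)\,d\mu_d,\tag{3.11}$$
$$M_k^{(d)}=\iint\sum_\sigma\frac{(\Psi_k^{(d)})_\sigma}{\sqrt{l|z_d|}}\,G_0(z_d)Q_{\sigma_d}G(z_{d-1})\cdots Q_{\sigma_1}G_0(z_0)\,d\nu_0(z_d)\,d\mu_{d-1}.\tag{3.12}$$
*Moreover,*
$$\sum_\sigma\|G(z_d)Q_{\sigma_d}\cdots G(z_1)Q_{\sigma_1}v\|^2\le\|v\|^2,\tag{3.13}$$
*and the same holds with $G^*$ in place of $G$.*

*Proof.* The spectral theorem gives $\|K^s(z-K)^{-1}\|\le c|z|^{s-1}$ for $0\le s\le1$. Also $\|K^{1/2}Q_i\|\le l^{-1/2}$. Hence $F(z)=lK(z-K)^{-1}$ satisfies
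$$\|F(z)Q_i\|,\ \|Q_iF(z)\|\le c\min\{l,\sqrt{l/|z|}\}.$$
Define $G_0$ and $G$ by
$$G_0\,d\nu_0=\frac{(z-K)^{-1}dz}{2\pi\mathrm i},\qquad G\,d\nu=-\frac{F(z)\,dz}{2\pi\mathrm i\sqrt{l|z|}}.$$
The norm bounds follow, using $|z|\ge1/t$ for the last one. Cauchy's formula for $P_{j,k}(K)$ and induction on $d$ give (3.11) and (3.12). Finally, $\sum_i\|GQ_iv\|^2\le\sum_i\|Q_iv\|^2=\|v\|^2$, and iteration gives (3.13). □

For constant steps, (3.9) is too crude, and we need operator norms of flattenings. A *flattening* regards each tensor factor as either a row index or a column index, and so turns a tensor into a matrix. Their use for operator-valued chaos goes back to [15].

**Lemma 3.4.** *Let $\eta_k\equiv\eta=c_0$, $(a,b]=(0,L]$, $t=L\ge2$ and $l^d\le L^2$. For a flattening with $r$ row factors, where $l^r\le L$, put*
$$\Gamma_d=\Big\|\sum_{k=0}^L\Psi_k^{(d)}\Psi_k^{(d)*}\Big\|_q.$$
*Then, with $\Lambda=cq\log l$ for a sufficiently large absolute constant $c$,*
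$$\int\Gamma_d^{1/2}d\mu_d\le c_*\Lambda^d\,l^{(d-r)/2}L^{1/2+3/q}.\tag{3.14}$$

*Proof.* Give the tensors of lower order the induced flattenings. Write $z=z_d$, $\Psi=\Psi^{(d)}$, $\Phi=\Psi^{(d-1)}$ and $U_j=\varepsilon_j\otimes\Phi_{j-1}$. Squaring the recursion $\Psi_j=(1-\eta z)\Psi_{j-1}+\eta\sqrt{l|z|}\,U_j$ and summing gives
$$\sum_k\Psi_k\Psi_k^*=\sum_jw_j\Big(\eta^2l|z|U_jU_j^*+2\eta\sqrt{l|z|}\,\operatorname{Re}\big[(1-\eta z)\Psi_{j-1}U_j^*\big]\Big).$$
Here $\operatorname{Re}$ is the Hermitian part, and $w_j=\sum_{k=j}^L|P_{j,k}(z)|^2\le c/(\eta|z|)$ is deterministic.

The first sum is at most $cl\sum U_jU_j^*$. If factor $d$ is a column factor, then $U_jU_j^*\le\Phi_{j-1}\Phi_{j-1}^*$. If it is a row factor, then
$$U_jU_j^*\le\frac Il\otimes\Phi_{j-1}\Phi_{j-1}^*+\big[(\varepsilon_j\varepsilon_j^T-\mathbb E\varepsilon_j\varepsilon_j^T)\otimes\Phi_{j-1}\big]\big[I\otimes\Phi_{j-1}\big]^*.$$
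The last term is a martingale difference, and so is $\Psi_{j-1}U_j^*$. Apply (3.7) to both. By (3.9), the product of the dimension factor and the maximum in (3.7) is at most a constant times
$$R_d=L^{5/(2q)}(cq)^dl^{d/2}.$$
With $\chi=1$ for a column factor and $\chi=0$ for a row factor, we obtain
$$\Gamma_d\le cl^\chi\Gamma_{d-1}+c_*|z_d|^{-1/2}R_d(\Gamma_d+\Gamma_{d-1})^{1/2}.$$
Young's inequality gives $\Gamma_d\le cl^\chi\Gamma_{d-1}+c_*|z_d|^{-1}R_d^2$, where the constant $c$ is still absolute. Since $\Gamma_0\le cL$, iteration yields
$$\Gamma_d\le c_*(cq)^{2d}\Big(l^{d-r}L+L^{5/q}l^d\sum_{s=1}^d|z_s|^{-1}\Big).$$
Now use $l^d\le l^{d-r}L$, take square roots and integrate by (3.10). The logarithms of $L$ are absorbed by $L^{1/(2q)}$. □

## 4. Proof of the upper bounds

For $\alpha=0$, fix $q=60\log_2l$, take $\Lambda$ from Lemma 3.4, and set
$$\gamma_0=\min\Big\{\frac14,\ \frac{(1-30/q)\log(2/c_0)}{\log(4\Lambda^4l/c_0^2)}\Big\}.\tag{4.1}$$
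Since $\Lambda=O(\log^2l)$, we have $\gamma_0\log l\to\log(2/c_0)$.

### 4.1. Stochastic error on one window

**Proposition 4.1.** *Almost surely, for every $0<\gamma<\gamma_0$ there is $C$ such that, for all systems and all $1\le a\le b\le8a$,*
$$|\Delta_{a,b}|_{t_b}\le Ct_b^{1/2-\gamma}/\log(b+1).\tag{4.2}$$
*If $\alpha>0$, then also*
$$\|S_{a,b}-P_{a,b}(K)\|\le Cb^{-\alpha/4}.\tag{4.3}$$

For each window the left sides are bounded over all systems, so it suffices to consider large $b$.

*Proof for $\alpha>0$.* Take $t=t_b$ and $q=12/\alpha$. Lemma 3.3, the Cauchy–Schwarz inequality, (3.9) and (3.10) give
$$\Big\|\sup_{\text{systems}}\big(\|S_b^{(d)}\|+|M_b^{(d)}|_t\big)\Big\|_q\le c_*(\log t)^2(c_*a^{-\alpha/2})^d.$$
For large $a$, the sum over $d\ge1$ is at most $c_*b^{-\alpha/2}\log^2b$. By Markov's inequality, the supremum of $\|S_{a,b}-P_{a,b}(K)\|+|\Delta_{a,b}|_{t_b}$ exceeds $b^{-\alpha/4}$ with probability at most $c_*b^{-3}(\log b)^{2q}$. This is summable over $a$ and $b$. The Borel–Cantelli lemma gives both claims. □

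*Proof for $\alpha=0$.* Write $\eta=c_0$. In Steps 1–3 we consider a window of large length $L$, relabelled $(0,L]$, and take $t=L$. Let $n$ be the largest integer such that
$$V:=\Lambda^{2n}l^{n/2}L^{1/2+15/q}\le(\eta/2)^nL.$$
Then $l^n\le L$ and $(\eta/2)^n\le c_*L^{-\gamma_0}$.

**(Step 1) Terms of low order.** Let $1\le d\le2n$. Flatten $\Theta=\Psi_L^{(d)}/\sqrt{l|z_d|}$ with the first $\lfloor d/2\rfloor$ factors as columns and the others as rows. In $\langle M_L^{(d)}v,v'\rangle$, move the operators belonging to the row factors onto $v'$. Then (3.12), and (3.13) for both $G$ and $G^*$, give
$$\sup_{\text{systems}}\|M_L^{(d)}\|\le\iint\|\Theta\|\,d\nu_0\,d\mu_{d-1}.$$
The matrix $\Theta$ is a martingale sum with differences $\eta P_{j,L}(z_d)\varepsilon_j\otimes\Psi_{j-1}^{(d-1)}$. The two square functions in (3.6) are controlled by $\Gamma_{d-1}$ for the induced flattening and for its transpose. Each has at most $n$ row factors and $n$ column factors. Lemma 3.4 therefore gives
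$$\Big\|\sup_{\text{systems}}\|M_L^{(d)}\|\Big\|_q\le c_*\Lambda^{2n}l^{n/2}L^{1/2+6/q}=c_*VL^{-9/q}.\tag{4.4}$$

Next, for $0\le d,d'\le n$ and $1\le i\le l$, let
$$Z=\sup\Big|\sum_{k=1}^L\varepsilon_{k,i}\big\langle JS_{k-1}^{(d)}v,S_{k-1}^{(d')}v\big\rangle\Big|.$$
The supremum is over systems, unit vectors $v$ and contractions $J$. Regard all tensor factors as row factors. By (3.11) and (3.13),
$$Z\le\iint\Big\|\sum_k\varepsilon_{k,i}\Psi_{k-1}^{(d)}(z)\Psi_{k-1}^{(d')}(z')^*\Big\|\,d\mu_d(z)\,d\mu_{d'}(z').$$
By (3.7), the integrand has $L^q$ norm at most $c_*R_n(\Gamma_d(z)^{1/2}+\Gamma_{d'}(z')^{1/2})$. Lemma 3.4 with no column factors, together with (3.10), shows that $\|Z\|_q$ also obeys the bound in (4.4).

There are $O(l\log^2L)$ of these random variables. Outside an event of probability $c_*L^{-8}$, all of them are at most $V$, both for the given indices and for the indices in reverse order. We work outside this event in Steps 2 and 3.

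**(Step 2) The factor $\eta/2$.** Fix a system and a unit vector $v$. Put $r_k^{(d)}=S_{k-1}^{(d)}v$ and
$$\mathcal H_d=\sum_{k=1}^L\langle(2I-K)r_k^{(d)},r_k^{(d)}\rangle.$$
For $1\le d\le n$, the vector $u_k=A^*M_k^{(d)}v$ satisfies $u_0=0$, $Au_{k-1}=-r_k^{(d)}$ and $u_k=(I-\eta B)u_{k-1}+\eta A^*E_kr_k^{(d-1)}$. Therefore
$$\begin{aligned}\|u_k\|^2-\|u_{k-1}\|^2={}&-\frac\eta l\langle(2I-\eta K)r_k^{(d)},r_k^{(d)}\rangle-2\eta\langle(I-\eta K)r_k^{(d)},E_kr_k^{(d-1)}\rangle\\&+\eta^2\sum_i\Big(\frac1l+\varepsilon_{k,i}\Big)\|A^*(Q_i-I/l)r_k^{(d-1)}\|^2.\end{aligned}$$
After summation over $k$, the terms containing $E_k$ or $\varepsilon_{k,i}$ are at most $c_*V$ by Step 1. For every $r\in\mathcal Y$,
$$\sum_i\|A^*(Q_i-I/l)r\|^2=\sum_i\|A^*Q_ir\|^2-\langle Kr,r\rangle\le\langle(I-K)r,r\rangle\le\tfrac12\langle(2I-K)r,r\rangle.$$
Thus $\mathcal H_d\le(\eta/2)\mathcal H_{d-1}+c_*V$. Since $\mathcal H_0\le2L$ and $V\le(\eta/2)^nL$,
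$$\sum_{k=1}^L\|S_{k-1}^{(n)}v\|^2\le\mathcal H_n\le c_*(\eta/2)^nL.\tag{4.5}$$
The same bound holds for the reversed indices.

**(Step 3) The remainder.** Suppose that the window is $g$-covered. Put $T=I-\eta K$. On $\mathcal Y^L$ define
$$(\mathcal Ef)_k=E_kf_k,\qquad(\mathcal Gf)_k=\eta lK\sum_{j<k}T^{k-1-j}f_j.$$
If $f+\mathcal{GE}f=h$, then $f_k=h_k-AA^*v_{k-1}$, where $v_k=\eta\sum_{j\le k}T^{k-j}E_jf_j$. This sequence satisfies
$$v_k=v_{k-1}-\eta Q_{i_k}AA^*v_{k-1}+\eta E_kh_k.$$
Lemma 3.2 gives $\|(I+\mathcal{GE})^{-1}\|\le c_*g^2$.

For unit vectors $v,v'$ put $h_k=T^{k-1}v$ and $h'_k=T^{L-k}v'$. By (3.1),
$$\begin{aligned}\langle\Delta_{0,L}v,v'\rangle&=\eta\langle\mathcal E(I+\mathcal{GE})^{-1}h,h'\rangle\\&=\sum_{d=1}^{2n}\langle M_L^{(d)}v,v'\rangle+\eta\big\langle\mathcal E(I+\mathcal{GE})^{-1}(\mathcal{GE})^nh,\ (\mathcal G^*\mathcal E)^nh'\big\rangle.\end{aligned}$$
Up to sign, $(\mathcal{GE})^nh$ is the sequence in (4.5), and $(\mathcal G^*\mathcal E)^nh'$ is its counterpart for the reversed indices. Hence $\|\Delta_{0,L}\|\le c_*(n+g^2)L^{1-\gamma_0}$.

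There are at most $b^2$ windows in $(0,b]$, and $L^{-8}\le b^{-4}$ when $L\ge\sqrt b$. By the Borel–Cantelli lemma, almost surely for all large $b$ and all systems,
$$\|\Delta_{j,j'}\|\le c_*g_b^2(j'-j)^{1-\gamma_0}\qquad\text{if }(j,j']\subset(0,b],\ j'-j\ge\sqrt b.\tag{4.6}$$

**(Step 4) The endpoints.** It remains to estimate $A^*\Delta_{a,b}$. We first estimate $\Delta_{a,b}A$. Run the exact-data error recursion from a unit vector $u_a$, and put $s=\lceil\sqrt b\rceil$. By (3.3), $\|M_{a,j}A\|\le\sqrt{j-a}$ for every index sequence. Hence $\|\Delta_{a,j}A\|\le2\sqrt{j-a}$, which suffices if $b-a\le4s$.

Otherwise, for each $m\ge1$ with $4^ms\le b-a$, use (3.4) to choose $j_m$ with
$$4^{m-1}s\le j_m-a\le2\cdot4^{m-1}s,\qquad\|Au_{j_m}\|\le c_*g_b(4^ms)^{-1/2}.$$
Divide $(a,b]$ at these points. The window beginning at $j_m$ has length between $s$ and $4^{m+1}s$. By (3.2), (4.6) and $\gamma_0\le1/4$,
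$$\|\Delta_{a,b}Au_a\|\le c\sqrt s+c_*g_b^3\sum_m(4^ms)^{1/2-\gamma_0}\le c_*g_b^3b^{1/2-\gamma_0}.$$

Expanding its definition shows that $M_{j,j'}$ is the sum of the products
$$(-1)^{r-1}\eta^rQ_{i_{k_r}}AA^*\cdots AA^*Q_{i_{k_1}},\qquad j<k_1<\dots<k_r\le j'.$$
Reversing the indices therefore replaces $\Delta_{j,j'}$ by its adjoint. Both covering and (4.6) are invariant under reversal, so the same bound holds for $\|A^*\Delta_{a,b}\|$.

Finally, $t_b^{-1/2}\|\Delta_{a,b}\|$ is controlled by (4.6) if $b-a\ge\sqrt b$. For shorter windows, (3.3) with $u_a=0$ and constant $\xi_k$ gives $\|M_{a,b}\|\le2(b-a)$, so this term is bounded. This proves (4.2). □

### 4.2. Stochastic and approximation errors

Fix an index sequence for which Proposition 4.1 and the covering property hold, and fix $0<\gamma<\gamma_0$. We compare with the mean iteration scale by scale, in the spirit of large-scale regularity in homogenization [16].

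By (3.3), each step is a contraction for exact data, and
$$\|e_k-\Pi_ke_0\|\le\delta t_k^{1/2}.\tag{4.7}$$
By (3.4), for every $a\ge1$ there is $j\in[a,2a)$, depending on the problem, with
$$\|\rho_j\|\le C\log(a+1)\big(t_a^{-1/2}\|e_a\|+\delta\big).\tag{4.8}$$
The finitely many $a$ for which covering is unavailable are absorbed into $C$.

**Lemma 4.2.** *Put $s_m=t_{2^m}$. For all $k\ge1$,*
$$t_k^{1/2}|\Delta_{0,k}\rho_0|_{t_k}\le C(\|e_0\|+\delta)+C\sum_{2^{m+1}\le k}s_m^{1/2-\gamma}\big(\|e_{2^m}\|+\delta s_m^{1/2}\big).\tag{4.9}$$
*Moreover, for every $w\in\mathcal Y$ there are $w_k\in\mathcal Y$ with*
$$\Pi_kA^*w=A^*w_k,\qquad\|w_k\|+t_k^{1/2}\|\Pi_kA^*w\|\le C\|w\|.\tag{4.10}$$

*Proof.* For $1\le j\le k$ we have
$$t_k^{1/2}|P_{j,k}(K)v|_{t_k}\le Ct_j^{1/2}|v|_{t_j}.$$
For $j\le k/2$ this follows from $\|A^*P_{j,k}(K)\|\le Ct_k^{-1/2}$. For $j>k/2$ it follows from $t_j\asymp t_k$.

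For each $m\ge0$ with $2^{m+1}\le k$, choose $j_m\in[2^m,2^{m+1})$ by (4.8). Divide $(0,k]$ at these points and use (3.2). The window $(0,1]$ contributes $C(\|e_0\|+\delta)$. By (4.2) and (4.8), the window beginning at $j_m$ contributes the $m$th term of (4.9).

Now take $\delta=0$ and $e_0=A^*w$. Then $e_k=A^*w_k$ with $w_k=P_{0,k}(K)w-\Delta_{0,k}\rho_0$. Put $b_m=s_m^{1/2}\|e_{2^m}\|$. By (4.9),
$$t_k^{1/2}|w_k|_{t_k}\le C\|w\|+C\sum_{2^{m+1}\le k}s_m^{-\gamma}b_m.$$
At $k=2^n$ the left side dominates $b_n$. Since $\sum_ms_m^{-\gamma}<\infty$, the discrete Gronwall inequality gives $b_n\le C\|w\|$. Substituting this back proves (4.10). □

*Proof of Theorem 2.5.* Let $p\le1/2$ and $s>0$. Splitting the spectrum of $B$ at $1/s$ gives $w\in\mathcal Y$ with
$$\|e_0-A^*w\|\le\varrho s^{-p},\qquad\|w\|\le\varrho s^{1/2-p}.\tag{4.11}$$
With $s=t_k$, estimates (4.10) and (4.7) give (2.3). Insert (2.3) into (4.9). If $p+\gamma<1/2$, the terms of the sum grow geometrically, which gives (2.2). □

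Both $\Pi_k$ and its mean are the identity on $\ker A$. Hence (2.2) with $p=\delta=0$ gives $D_k\le Ct_k^{-\gamma}$ for all $\gamma<\gamma_0$. This proves all upper bounds on $D_k$ in Theorem 2.3.

### 4.3. The discrepancy principle

*Proof of Theorem 2.6.* For $k\ge4$, take $a=\lfloor k/4\rfloor$ and $j$ from (4.8). Then $k/8\le j\le k/2$, and
$$\rho_k=\big(S_{j,k}-P_{j,k}(K)\big)\rho_j+P_{j,k}(K)\rho_j.\tag{4.12}$$
Fix $w$ and put $d=\|e_0-A^*w\|$. For exact data, (4.3), (4.8) and $\|P_{j,k}(K)A\|\le Ct_k^{-1/2}$ show that $\|\rho_k\|\le Ct_k^{-1/2}\|e_a\|$. With (4.10), this gives
$$\|A\Pi_ke_0\|\le C\big(dt_k^{-1/2}+\|w\|t_k^{-1}\big).\tag{4.13}$$

Next apply (4.12) to a problem with $e_0=0$ and $\delta=1$. Then $\|\rho_j\|\le C\log k$. By (2.2), $\rho_j-P_{0,j}(K)\rho_0=A(x_j^\delta-\bar x_j^\delta)$ with $\|x_j^\delta-\bar x_j^\delta\|\le Ct_j^{1/2-\gamma}$. Therefore
$$\|S_{0,k}-P_{0,k}(K)\|\le C\big(k^{-\alpha/4}\log k+t_k^{-\gamma}\big).\tag{4.14}$$
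So $\|S_{0,k}\|\le C$ for all $k$, and $\|S_{0,k}\|\le(1+\tau)/2$ for $k\ge k_0$, where $k_0\ge4$ is independent of the system.

Return to the given problem, for which $\rho_k=A\Pi_ke_0-S_{0,k}(y^\delta-y)$. By (4.13), the index $N=k(\delta)$ is finite. We claim that
$$\delta t_N^{1/2}\le C\big(d+\sqrt{\delta\|w\|}\big).\tag{4.15}$$

- If $N>k_0$, the failed test at $N-1$ gives $(\tau-1)\delta/2\le C(dt_N^{-1/2}+\|w\|t_N^{-1})$, which implies (4.15).
- If $1\le N\le k_0$, the failed test at $0$ gives $(\tau-1)\delta\le\|Ae_0\|\le C(d+\|w\|)$, which again implies it.
- If $N=0$, then $t_N=0$.

Put $u=\Pi_Ne_0$. The successful test gives $\|Au\|\le C\delta$. By (4.10), $u=u'+A^*w_N$ with $\|u'\|\le d$ and $\|w_N\|\le C\|w\|$. Hence
$$\|u\|^2=\langle u,u'\rangle+\langle Au,w_N\rangle\le d\|u\|+C\delta\|w\|.$$
Together with (4.7) and (4.15), this proves (2.4).

Convergence follows because $e_0\in\overline{\mathcal R(A^*)}$. The rate follows from (4.11) with $s=(\varrho/\delta)^{2/(2p+1)}$. □

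**Remark 4.3.** Suppose that the steps are weighted by $1/r_j$, while the residual and the noise are measured without weights, as in [2]. Put $W=\sum_jr_j^{-1}Q_j$, and let $\bar r$ and $\underline r$ be the largest and smallest $r_j$. Then Theorem 2.6 holds, with $C$ also depending on the $r_j$, for every
$$\tau>\tau_*:=\frac{\bar r+\underline r}{2\sqrt{\bar r\,\underline r}}.$$
By (4.14), it suffices to check that $\|W^{-1/2}PW^{1/2}\|\le\tau_*$ whenever $0\le P\le I$. For $u=W^{-1/2}PW^{1/2}\xi$, the inequality $P^2\le P$ gives $\langle Wu,u\rangle\le\|Wu\|\|\xi\|$. Kantorovich's inequality $\|Wu\|\|u\|\le\tau_*\langle Wu,u\rangle$ completes the check. We have $\tau_*=1$ for equal blocks, and $\tau_*<1.061$ under the assumption $\bar r\le2\underline r$ of [2].

## 5. Extremal systems

### 5.1. The exponent cannot exceed $1/2$

For large $k$ put $s=t_k^{-1/2}/2$. On $\mathbb R^2$, with standard basis $f_1,f_2$, take
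$$A_1x=\frac{sx_1+x_2}{\sqrt2},\qquad A_2x=\frac{-sx_1+x_2}{\sqrt2},\qquad A_j=0\quad(j>2).$$
Compare two exact-data runs with initial error $f_2$. Their first indices are $1$ and $2$, and all later indices agree. After one step they differ by $\pm c_0sf_1$.

By (3.3) with $\xi_j=-Af_1$, the remaining steps move $f_1$ by at most $st_k^{1/2}=1/2$. Hence
$$D_k(1,i_2,\dots,i_k)+D_k(2,i_2,\dots,i_k)\ge\tfrac14c_0t_k^{-1/2}.$$
An almost sure bound on $D_k$ holds, for almost every tail, with both first indices. Therefore $\gamma_*\le1/2$. This completes the proof of Theorem 2.3(i). □

### 5.2. The lower bound for constant steps

Let $\eta=c_0$. We build two trees and join their leaves so that the actual index sequence carries mass from one root to the other, while the mean iteration carries almost none.

**(Step 1) Parameters.** Fix $\kappa\in(0,1/2)$ and an integer $H\ge2$. For $h\in\{1,\dots,H\}^m$ put
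$$\pi(h)=\prod_{s=1}^m\eta^2\kappa(1-\kappa)(1-\eta\kappa)^{2(h_s-1)}.$$
Then $\sum_h\pi(h)=\theta^m$, where
$$\theta=\frac{\eta(1-\kappa)}{2-\eta\kappa}\big(1-(1-\eta\kappa)^{2H}\big).$$
Taking $\kappa$ small and then $H$ large makes $\theta$ arbitrarily close to $\eta/2$.

Let $l$ be large in terms of $\eta,\kappa,H$, and then let $k$ be large. Set
$$m=\Big\lceil\frac{\log(4k)}{\log((l-H)/H^2)}\Big\rceil,\qquad\gamma_1=\frac{-\log\big(\theta(1-H/l)^{2H}\big)}{\log((l-H)/H^2)}.$$
Then $\gamma_1<1/2$, and $\gamma_1\log l\to\log(1/\theta)$ as $l\to\infty$. By the pigeonhole principle there is $L\le mH$ such that the set $\mathcal S=\{h:h_1+\dots+h_m=L\}$ satisfies
$$\sum_{h\in\mathcal S}\pi(h)\ge\frac{\theta^m}{mH}.$$

**(Step 2) Selecting segments.** Cut $i_1,\dots,i_k$ into $N=\lfloor k/(2L+1)\rfloor$ segments of length $2L+1$, discarding the remainder. Call a segment *admissible* if its letters at distance at most $H$ are distinct. This has probability at least $(1-H/l)^{2mH}$.

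For $h\in\mathcal S$, let $u(h)$ be the word formed by the letters at positions $h_1,\ h_1+h_2,\ \dots,\ L$ of the segment. Define $v(h)$ in the same way from the reversed segment. In an admissible segment these words are *reduced*, meaning that adjacent letters differ. Both $u$ and $v$ are injective on $\mathcal S$: at the first place where two sequences $h$ differ, they select distinct letters.

Inspect the segments in order. *Accept* a segment if it is admissible, none of its words $u(h)$ is a $u$-word of an earlier accepted segment, and likewise for $v$.

Conditionally on admissibility, each letter is uniform on at least $l-H$ values given its predecessors. A given $u(h)$ or $v(h)$ therefore equals a prescribed word with probability at most $(l-H)^{-m}$. The conditional probability of a collision is thus at most $2kH^{2m}(l-H)^{-m}\le1/2$.

Consequently, the number $N'$ of accepted segments dominates a binomial variable with parameters $N$ and $\frac12(1-H/l)^{2mH}$. Its mean is at least a constant times $k^{1-\gamma_1}/\log k$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $k$,
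$$N'\ge\tfrac14N(1-H/l)^{2mH}.\tag{5.1}$$

**(Step 3) The system.** Take two copies of the tree of reduced words of length at most $m$, with roots $o$ and $o'$. The edge from a word to its extension by the letter $j$ has colour $j$. For each accepted segment and each $h\in\mathcal S$, join the leaf $u(h)$ of the first tree to the leaf $v(h)$ of the second. Colour this *bridge* by the middle letter of the segment. By construction, every vertex meets at most one edge of each colour.

Let $\mathcal X$ have an orthonormal basis $(f_v)$ indexed by the vertices. We attach coloured unit vectors as follows.

- A tree edge with parent $u$ and child $v$ carries $\sqrt\kappa f_u-\sqrt{1-\kappa}f_v$. If $u$ is a root, replace $\kappa$ by $1/k$.
- A bridge from $u$ to $v$ carries $(f_u-f_v)/\sqrt2$.
- A leaf $v$ carries $f_v$ in each colour for which it has no edge.

The vectors of colour $j$ have disjoint supports. Let $A_jx$ list the inner products of $x$ with these vectors. Then $A_j^*A_j$ is an orthogonal projection, and $I-\eta A_j^*A_j$ has nonnegative entries.

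**(Step 4) The actual run.** The entry $\langle\Pi_kf_o,f_{o'}\rangle$ is a sum of nonnegative weights of paths. For an accepted segment and $h\in\mathcal S$, consider the following path. It waits at $o$, moves toward $u(h)$ at the positions selected by $h$, and crosses the bridge at the middle position. It then moves from $v(h)$ to $o'$ at the mirror-image positions and remains there.

The weights of its steps are as follows.

- A move along a tree edge has weight $\eta\sqrt{\kappa(1-\kappa)}$. Each of the two root edges loses at most a further factor $k^{-1/2}$.
- The bridge has weight $\eta/2$.
- A waiting step away from the roots has weight $1-\eta\kappa$. Indeed, by admissibility the current letter is not the colour of the edge to the parent.
- All waiting steps at the roots together have weight at least $(1-1/k)^k\ge1/4$.

The path thus has weight at least $\eta\pi(h)/(8k)$. These paths are distinct, so (5.1) gives
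$$\langle\Pi_kf_o,f_{o'}\rangle\ge\frac{\eta N'}{8k}\,\frac{\theta^m}{mH}\ge c'\frac{k^{-\gamma_1}}{\log^2k},\tag{5.2}$$
with $c'>0$ independent of $k$.

**(Step 5) The mean.** Put $\beta=l^{-3/4}$ and $r=\sqrt{\kappa/(1-\kappa)}$. Define a positive vector $\phi$ as follows. At depth $s\ge1$ it equals $\beta^{s-m}$ in the first tree and $r^{s-m}$ in the second. At each root it equals $\sqrt{k-1}$ times the value at depth one of that tree.

We claim that $B\phi\ge0$ entrywise. We have $lB\phi=\sum_a\langle a,\phi\rangle a$, summed over the coloured vectors $a$. The inner product vanishes for root edges, for bridges, and for all edges of the second tree. So only the nonroot vertices $v$ of the first tree need checking.

At such a vertex, the parent edge contributes at least $-\phi_v/\beta$. At least $l-2$ other vectors contribute at least $\kappa\phi_v/2$ each, provided that $\beta\le\kappa$. For large $l$ we have $(l-2)\kappa/2\ge1/\beta$, which proves the claim.

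Since $I-\eta B$ has nonnegative entries, it follows that $(I-\eta B)^k\phi\le\phi$. For large $l$ we also have $\beta/r\le l^{-1/2}$, and $l^m\ge k$. Hence
$$\langle(I-\eta B)^kf_o,f_{o'}\rangle\le\frac{\phi_{o'}}{\phi_o}=(\beta/r)^{m-1}\le\sqrt{l/k}.\tag{5.3}$$

As $\gamma_1<1/2$, (5.2) and (5.3) give $D_k\ge\frac12c'k^{-\gamma_1}/\log^2k$ almost surely for large $k$. Choosing $\theta$ close to $c_0/2$ and then $l$ large proves the lower bound in (2.1).

Finally, take the direct sum of these systems over all large $k$ and all index words of length $k$. This is one deterministic, noncompact system on a separable space, and it satisfies the same lower bound. This completes the proof of Theorem 2.3. Corollary 2.4 is the case $c_0=1$ with $A_j^*A_j=I-P_j$. □
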